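# Market Loss under Fair Competition and Time Constraints in Online Social Networks: Tight Bounds for Equal-Weight Linear Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two companies in a social network can together win fewer customers than a single company starting from the same seed users. We determine the worst case of this loss in the Time Constraint Competitive Linear Threshold model, when both companies have the same edge weights and ties are broken in proportion to weight. Let $T$ be the expected number of users who adopt either product within $\tau$ steps, and let $M$ be the corresponding number for a monopolist holding both seed sets. We prove that $T\ge\varphi_\tau M$, where $\varphi_0=1$ and $\varphi_{t+1}=\varphi_t-\varphi_t^2/4$. This constant is optimal for every $\tau$. We also prove that $T\ge (M/9)^{2/3}$ however large $\tau$ is, and that the exponent is optimal. The largest ratio $M/T$ on $n$ nodes is $\Theta(\min\{\tau,n^{1/3}\})$. Finally, when each company's seed set is an optimal budgeted response to the other's, the worst-case price of anarchy is $\Theta(\tau^2/\log\tau)$. The upper bounds on these ratios hold on all directed graphs. The matching networks are acyclic and have inverse in-degree weights.

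**Keywords:** social networks; competitive influence; linear threshold model; price of anarchy

## 1. Introduction

Viral marketing in online social networks starts from a few seed users and relies on word of mouth to reach the rest. Kempe et al. [1] formalized the choice of seeds for one company, with the Linear Threshold (LT) model as one of their diffusion processes. A standard extension to two companies gives each user an independent threshold for each product [2,3]. Pham et al. [4] added a time constraint $\tau$ and a tie-breaking rule that favors neither company. In the resulting Time Constraint Competitive Linear Threshold (TCLT) model, they studied Budgeted Competitive Influence Maximization (BCIM), the problem of responding optimally to a rival's seeds.

That work concerns the share of one company. However, competition in this model also changes the size of the whole market. Suppose that both products use the same edge weights, as in the experiments of [4]. A user whose neighbors have all adopted one product adopts it with certainty. If those neighbors are evenly divided between the two products, the user adopts neither with probability $1/4$, and then passes nothing on.

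We therefore ask: *how much of the market can fair competition destroy?* A constant fraction can be lost in one step, so one might expect a loss exponential in $\tau$. We show that the loss is at most linear in $\tau$, and that a second mechanism limits it even when time is unrestricted.

Write $T$ for the expected total number of adopters and $M$ for the spread of a monopolist with both seed sets. For equal weights and the tie-breaking rule of [4], our contributions are the following.

- We show that the supremum of $M/T$ is exactly $1/\varphi_\tau$, which lies between $1+\tau/4$ and $1+\tau/3$ (Theorems 1 and 4). For the values $\tau=3,4,5$ used in [4], the guaranteed fractions of the monopoly market are approximately $0.517$, $0.450$ and $0.399$.
- We prove that $T\ge(M/9)^{2/3}$ for every $\tau$. We construct networks showing that the exponent is optimal and that the worst ratio on $n$ nodes is $\Theta(\min\{\tau,n^{1/3}\})$ (Theorems 2 and 5). This is our main result.
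- We consider pairs of seed sets that are optimal BCIM solutions against each other. In the worst case, their total adoption falls short of the best affordable pair by a factor $\Theta(\tau^2/\log\tau)$ (Theorems 3 and 6).

**Organization.** Section 2 discusses earlier work, and Section 3 describes the model. Section 4 defines the problem and proves two basic lemmas. Section 5 bounds the loss, and Section 6 gives the matching networks. Section 7 concludes. One proof is deferred to Appendix A.

## 2. Related Work

### 2.1. Competitive Threshold Models

Borodin et al. [2] introduced the model with separate thresholds. They showed that the influence of one company is not submodular, and they proved square-root hardness of approximation. He et al. [3] independently proposed essentially the same model for influence blocking. Pham et al. [4] gave an algorithm for BCIM with a data-dependent approximation ratio. These papers optimize on behalf of one side. We know of no earlier tight bound on total adoption in this model.

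### 2.2. Total Adoption and Equilibria

Bharathi et al. [5] bounded the inefficiency of equilibria by $2$ in a competitive cascade model. Goyal and Kearns [6] obtained a bound of $4$ for a class of switching–selection dynamics. He and Kempe [7] obtained $2$ for any number of players in a framework with submodular activation functions.

In those settings, whether a user adopts some product does not depend on how the active neighbors are divided between the products. Goyal and Kearns call this assumption additivity, and they note that some adoption rules violate it. Similarly, total adoption in the K-LT model of Lu et al. [8] depends only on the union of the seed sets, a property called mechanism indifference in [9]. The TCLT model lacks this property, and our results measure how badly it can fail. Theorem 6 shows that the constant bounds on the price of anarchy do not carry over.

Three of our techniques are borrowed. Expressing LT influence through simple paths and node-deleted graphs follows [1,10]. Bounding the effect of a perturbation by the expected size of the explored set is the relative entropy method of Dewan and Muirhead [11], also used by Hutchcroft [12]. We combine it with a local modification argument of a kind familiar in percolation. Finally, Goyal and Kearns [6] used layered networks to amplify a local effect and obtain inefficient equilibria.

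## 3. Preliminaries

Table 1 collects the main notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $S_A,\ S_B,\ S$ | disjoint seed sets and their union |
| $A_t,\ B_t$ | nodes that are $A$-active and $B$-active after step $t$ |
| $x_t(v),\ y_t(v),\ s_t(v)$ | $\Pr[v\in A_t]$, $\Pr[v\in B_t]$, and their sum |
| $m_t(v)$ | probability that $v$ is active after step $t$ when one company holds $S$ |
| $\mathbb I_A,\ \mathbb I_B,\ T$ | expected sizes of $A_\tau$ and $B_\tau$, and their sum |
| $\sigma(X),\ M$ | LT spread of a seed set $X$ within $\tau$ steps, and $M=\sigma(S)$ |

### 3.1. The TCLT Model with Equal Weights

Let $G=(V,E)$ be a directed graph with $n$ nodes and no loops. Both companies use the same nonnegative weights $w(u,v)$. We write $w(X,v)=\sum_{u\in X}w(u,v)$ and require $w(V,v)\le1$.

Each node has variables $\theta_A(v),\theta_B(v),\xi(v)$, all independent and uniform on $(0,1)$. Initially $A_0=S_A$ and $B_0=S_B$. At step $t=1,\dots,\tau$, consider an inactive node $v$, and put $a=w(A_{t-1},v)$ and $b=w(B_{t-1},v)$.

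- Company $A$ *reaches* $v$ if $\theta_A(v)\le a$. Company $B$ reaches $v$ if $\theta_B(v)\le b$.
- If exactly one company reaches $v$, that company activates it.
- If both reach $v$, then $A$ activates it when $\xi(v)\le p(a,b)$, and $B$ activates it otherwise.

An active node never changes state. The weight-proportional rule TB-WPP of [4] is $p(a,b)=a/(a+b)$. We call a rule *monotone* if $p$ is nondecreasing in $a$ and nonincreasing in $b$. TB-WPP and all fixed-probability rules are monotone. Exchanging the names of the companies preserves monotonicity.

Throughout the paper, an *instance* has equal weights and a monotone rule. When one seed set is empty, the process is the LT model.

### 3.2. Live Edges and Paths

In the live-edge form of the model [3,4], each node $v$ independently chooses two parents $\pi_A(v)$ and $\pi_B(v)$. Each parent equals $u$ with probability $w(u,v)$, and is absent with the remaining probability. Company $A$ reaches an inactive $v$ when $\pi_A(v)\in A_{t-1}$, and likewise for $B$. Ties are resolved as before.

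The two forms give the same distribution of the *history* $H=(A_t,B_t)_{t\le\tau}$. Indeed, given the earlier steps, the reach events are independent over companies and inactive nodes in both forms, and $A$ reaches $v$ with probability

$$q=\frac{a-a^-}{1-a^-},\qquad a^-=w(A_{t-2},v),\quad A_{-1}=\emptyset. \tag{1}$$

Let $\mathcal P_t(v)$ be the set of simple directed paths $(u_j,\dots,u_0)$ with $u_0=v$ and $j\le t$, whose only node in $S$ is $u_j$. Let $w(P)$ be the product of the weights on a path $P$. Following the chain of parents from $v$ gives

$$m_t(v)=\sum_{P\in\mathcal P_t(v)}w(P). \tag{2}$$

A superscript $-v$ refers to the instance with $v$ deleted and all other weights unchanged. For $v\notin S$ and $t\ge1$, Equation (2) gives

$$m_t(v)=\sum_u w(u,v)\,m^{-v}_{t-1}(u). \tag{3}$$

The live-edge form also shows that $\sigma$ is monotone and subadditive.

### 3.3. Probabilistic Tools

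We use Harris's inequality [13]. If $f$ and $g$ are bounded functions of independent real random variables, with $f$ nondecreasing and $g$ nonincreasing in every variable, then $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$.

For relative entropy $D$ we use the chain rule and two standard inequalities [14]. The first is Pinsker's inequality, $d_{\rm TV}\le\sqrt{D/2}$. The second is the $\chi^2$ bound for Bernoulli distributions,

$$D(q\,\|\,\tilde q)\le\frac{(q-\tilde q)^2}{\tilde q(1-\tilde q)}. \tag{4}$$

## 4. Problem Definition and Basic Properties

### 4.1. Market Loss and Equilibria

**Definition 1.** The *market loss* of an instance with $S\neq\emptyset$ is the ratio $M/T$.

**Definition 2.** Give each company a budget and nonnegative node costs. A pair of disjoint affordable sets $(S_A,S_B)$ is an *equilibrium* if each set solves BCIM against the other. That is, $S_A$ maximizes $\mathbb I_A$ among the affordable subsets of $V\setminus S_B$, and symmetrically for $S_B$. Let $\mathrm{OPT}$ be the largest value of $T$ over disjoint affordable pairs. The *price of anarchy* is the largest value of $\mathrm{OPT}/T$ at an equilibrium.

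We do not claim that every network has an equilibrium.

### 4.2. Comparison Inequalities

The first lemma does not depend on how "reaches" is defined, so it also applies to the modified process of Section 5.2.

**Lemma 1.** *Consider two runs with the same weights and the same monotone rule, such that $A_{t-1}\subseteq A'_{t-1}$ and $B'_{t-1}\subseteq B_{t-1}$. Let $v$ satisfy $\xi'(v)\le\xi(v)$. If $v$ is inactive in both runs, assume that at step $t$:*

- *if $A$ reaches $v$ in the first run, it does so in the second;*
- *if $B$ reaches $v$ in the second run, it does so in the first.*

*Then $v\in A_t$ implies $v\in A'_t$, and $v\in B'_t$ implies $v\in B_t$.*

**Proof.** Both implications are immediate if $v\in A'_{t-1}\cup B_{t-1}$. Otherwise $v$ is inactive in both runs.

Suppose $v\in A_t$. Then $A$ reaches $v$ in both runs. If $B$ reaches $v$ in the second run, there is a tie in both, and $\xi'(v)\le\xi(v)\le p(a,b)\le p(a',b')$. In either case $v\in A'_t$.

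Suppose $v\in B'_t$. Then $B$ reaches $v$ in the first run, so $v$ becomes active there. By the previous paragraph $v\notin A_t$, so $v\in B_t$. $\square$

**Lemma 2.** *Let $v\notin S$ and $t\ge1$. Put $\bar x=\sum_u w(u,v)\,x^{-v}_{t-1}(u)$ and $\bar y=\sum_u w(u,v)\,y^{-v}_{t-1}(u)$. Then*

$$\bar x(1-\bar y)\le x_t(v)\le\bar x,\qquad y_t(v)\le\bar y,\qquad s_t(v)\ge\bar x+\bar y-\bar x\bar y.$$

**Proof.** Run the threshold process on $G$ and on $G-v$ with the same variables. The runs agree on all other nodes up to and including the step at which $v$ becomes active. Let $a=w(A^{-v}_{t-1},v)$ and $b=w(B^{-v}_{t-1},v)$. These are independent of the thresholds of $v$, and their means are $\bar x$ and $\bar y$.

Node $v$ is active after step $t$ exactly when $\theta_A(v)\le a$ or $\theta_B(v)\le b$. It can be $A$-active only if the first inequality holds, and $B$-active only if the second holds. Hence

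$$\mathbb E[a(1-b)]\le x_t(v)\le\bar x,\qquad y_t(v)\le\bar y,\qquad s_t(v)=\mathbb E[a+b-ab].$$

By Lemma 1 and induction on the step, $a$ is nondecreasing and $b$ is nonincreasing in each of the variables $-\theta_A(u)$, $\theta_B(u)$, $-\xi(u)$. Harris's inequality gives $\mathbb E[ab]\le\bar x\bar y$. $\square$

## 5. Upper Bounds on the Loss

**Outline.** Section 5.1 iterates Lemma 2 to bound the loss in terms of $\tau$. Section 5.2 proves a bound that does not involve $\tau$. Section 5.3 treats equilibria.

### 5.1. The Bound from the Time Constraint

Let $f(z)=z-z^2/4$, so that $\varphi_0=1$ and $\varphi_{t+1}=f(\varphi_t)$. Since $1/\varphi_{t+1}-1/\varphi_t=1/(4-\varphi_t)$, we have

$$1+\frac t4\le\frac1{\varphi_t}\le1+\frac t3. \tag{5}$$

**Theorem 1.** *In every instance, $\varphi_\tau\,m_\tau(v)\le s_\tau(v)\le m_\tau(v)$ for all $v$. In particular, $\varphi_\tau M\le T\le M$.*

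**Proof.** We prove the inequalities at time $t$ for all instances, by induction on $t$. If $t=0$ or $v\in S$, then $s_t(v)=m_t(v)$.

Otherwise, Equation (3) and the induction hypothesis for $G-v$ give
$$\varphi_{t-1}m_t(v)\le\bar x+\bar y\le m_t(v).$$
The upper bound now follows from Lemma 2. For the lower bound, note that $f$ is increasing on $[0,1]$ and that $f(zm)\ge m f(z)$ for $m\in[0,1]$. Thus
$$s_t(v)\ge\bar x+\bar y-\bar x\bar y\ge f(\bar x+\bar y)\ge f\big(\varphi_{t-1}m_t(v)\big)\ge\varphi_t\,m_t(v).\qquad\square$$

### 5.2. The Two-Thirds Bound

We divide the paths in Equation (2) between the companies. We then slow one company down at a small rate $\eta$. Removing the slowdown earns that company about an $\eta$ fraction of the weight of its paths. On the other hand, the slowdown barely changes the distribution of the history when $\eta\sqrt T$ is small.

#### 5.2.1. Ownership and the Slowed Process

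Fix a node $v$ and a history $H$. For a path $(u_j,\dots,u_0)\in\mathcal P_\tau(v)$, let $d$ be the least index such that
$$u_d\in A_{\tau-d}\cup B_{\tau-d}.$$
Such an index exists because $u_j$ is a seed. The company that activated $u_d$ *owns* the path. Let $h_A(H)$ and $h_B(H)$ be the total weights of the paths owned by the two companies. For every history,

$$h_A(H)+h_B(H)=m_\tau(v). \tag{6}$$

Fix $\eta\in(0,1)$. In the live-edge form, give each node $u$ a further independent parent $\pi'(u)$ with the same distribution. Also *mark* each node independently with probability $\eta$.

In the *slowed process* $\tilde H=(\tilde A_t,\tilde B_t)_{t\le\tau}$, company $A$ reaches an unmarked inactive node $u$ when $\pi_A(u)\in\tilde A_{t-1}$. It reaches a marked inactive node when both $\pi_A(u)$ and $\pi'(u)$ lie in $\tilde A_{t-1}$. The rules for $B$ and for ties are unchanged. We call the unmodified process *ordinary*. The quantities $x_\tau$, $y_\tau$ and $T$ always refer to it.

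#### 5.2.2. Theoretical Analysis

**Lemma 3.** $\displaystyle x_\tau(v)\ge\frac{\eta}{1+\eta}\,\mathbb E\big[h_A(\tilde H)\big].$

The proof is in Appendix A.

**Lemma 4.** *The total variation distance between the distributions of $H$ and $\tilde H$ is at most*
$$\Delta=\eta\sqrt{\frac{T}{2(1-\eta)}}.$$

**Proof.** At each step, record for every inactive node which companies reach it and what its new state is. The record determines the history.

Fixing the record of the earlier steps imposes separate conditions on the variables of different nodes. At one node, it imposes separate conditions on $\pi_B$, on $\xi$, and on the triple formed by $\pi_A$, $\pi'$ and the mark. The next reach events are therefore conditionally independent in both processes. The two transition rules differ only in the probability that $A$ reaches a node.

In the ordinary process this probability is $q$, given by Equation (1). In the slowed process, a set of weight $a$ fails to reach a node with probability
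$$1-(1-\eta)a-\eta a^2=(1-a)(1+\eta a).$$
The conditional reach probability $\tilde q$ therefore satisfies $1-\tilde q=(1-q)(1+\eta a)/(1+\eta a^-)$. Since $a-a^-\le q$,
$$0\le q-\tilde q=(1-q)\,\frac{\eta(a-a^-)}{1+\eta a^-}\le\eta\,q(1-q).$$
If $q\in\{0,1\}$, then $\tilde q=q$. Otherwise $\tilde q(1-\tilde q)\ge(1-\eta)q(1-q)$, and Equation (4) applies. In both cases,
$$D(q\,\|\,\tilde q)\le\frac{\eta^2}{1-\eta}\,q.$$

By the chain rule, the relative entropy of the ordinary record with respect to the slowed record is at most $\frac{\eta^2}{1-\eta}\,\mathbb E\sum q$. The sum runs over steps and inactive nodes of the ordinary process. Now $\mathbb E\sum q$ is the expected number of times that $A$ reaches an inactive node. Such a node becomes active immediately, so $\mathbb E\sum q\le T$. Pinsker's inequality completes the proof. $\square$

**Theorem 2.** *In every instance with $S\ne\emptyset$, for every $\tau$ and every node $v$,*
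$$s_\tau(v)\ge\frac{m_\tau(v)}{9\sqrt T}.$$
*Consequently, $T\ge(M/9)^{2/3}$ and $M/T\le5n^{1/3}$.*

**Proof.** The function $h_A$ takes values in $[0,m_\tau(v)]$. Lemmas 3 and 4 therefore give
$$x_\tau(v)\ge\frac{\eta}{1+\eta}\Big(\mathbb E[h_A(H)]-\Delta\,m_\tau(v)\Big).$$
Slowing $B$ instead gives the same inequality for $y_\tau(v)$ and $h_B$. Adding the two and using Equation (6), we obtain
$$s_\tau(v)\ge\frac{\eta}{1+\eta}\,(1-2\Delta)\,m_\tau(v).$$

Take $\eta=1/(4\sqrt T)$, which is at most $1/4$ because $T\ge1$. Then $\Delta\le\frac14\sqrt{2/3}<\frac29$ and $\frac{\eta}{1+\eta}\ge\frac1{5\sqrt T}$. This proves the first claim.

Summing over $v$ gives $9T^{3/2}\ge M$. Hence $M/T\le9^{2/3}M^{1/3}\le5n^{1/3}$. $\square$

### 5.3. Equilibria of BCIM

**Lemma 5.** *In every instance and for every $\delta\in(0,1)$,*
$$\mathbb I_A\ge(1-\delta)^\tau\Big(\sigma(S_A\cup S_B)-\frac{\sigma(S_B)}{\delta}\Big).$$

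**Proof.** Let $\mu_t(v)$ be the part of the sum in Equation (2) that comes from paths starting in $S_B$. It satisfies the recursion (3), and $\sum_v\mu_\tau(v)\le\sigma(S_B)$. Lemma 2 and induction give $y_t(v)\le\mu_t(v)$ in every instance.

We show by induction on $t$, again for all instances, that
$$x_t(v)\ge(1-\delta)^t\big(m_t(v)-\mu_t(v)/\delta\big).$$
This is clear if $t=0$ or $v\in S$. It is also clear if $\mu_t(v)\ge\delta$, because the right side is then nonpositive.

In the remaining case $\bar y\le\mu_t(v)<\delta$, so Lemma 2 gives $x_t(v)\ge(1-\delta)\bar x$. The induction hypothesis for $G-v$ and Equation (3) give the claim. Summing over $v$ proves the lemma. $\square$

**Theorem 3.** *For equal weights, a monotone rule and $\tau\ge2$, every equilibrium satisfies*
$$\mathrm{OPT}\le\Big(\tau+\frac{4\tau(1+\tau/3)}{\ln\tau}\Big)\,T.$$

**Proof.** Let $(S_A^*,S_B^*)$ attain $\mathrm{OPT}$. Company $A$ could choose $S_A^*\setminus S_B$. Also, $\sigma(S_B)\le M\le T/\varphi_\tau$ by Theorem 1. Applying Lemma 5 to this deviation shows that, at the equilibrium,
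$$\mathbb I_A\ge(1-\delta)^\tau\Big(\sigma(S_A^*)-\frac{T}{\delta\varphi_\tau}\Big).$$
The symmetric bound holds for $B$. Theorem 1 and subadditivity give $\mathrm{OPT}\le\sigma(S_A^*)+\sigma(S_B^*)$. Therefore
$$\mathrm{OPT}\le\Big((1-\delta)^{-\tau}+\frac2{\delta\varphi_\tau}\Big)T.$$
Take $\delta=1-\tau^{-1/\tau}$, which is at least $\ln\tau/(2\tau)$, and use Equation (5). $\square$

## 6. Worst-Case Networks

### 6.1. Chains of Layers

All networks in this section are acyclic, and each edge into a node $v$ has weight $1/\operatorname{indeg}(v)$. Unless stated otherwise, $S_A=\{v_A\}$ and $S_B=\{v_B\}$.

A set is *fed by* $X$ if each of its nodes has exactly $X$ as its set of in-neighbors. A *chain* is a sequence of layers $L_0,\dots,L_\ell$ in which, for $i\ge1$, the layer $L_i$ contains no seed and is fed by $L_{i-1}$. In every construction, $\tau$ is at least the length of the longest path, so the process ends within the time constraint.

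**Lemma 6.** *The following hold for a chain $L_0,\dots,L_\ell$.*

*(a) The expected fraction of $L_i$ won by a given company is nonincreasing in $i$.*

*(b) Suppose that, with probability one, no node of $L_0$ is $A$-active after step $t_0$. Call a node of $L_0$ early if it is in $B_{t_0}$, and call a node of a later layer early if its $B$-parent is early. Let $Y_i$ be the early fraction of $L_i$, and let $X_i$ be the fraction finally won by $A$. Then*
$$\mathbb E[X_\ell]\le\mathbb E\Big[X_0\prod_{i=1}^{\ell}(1-Y_i)\Big].$$

**Proof.** A company can win a node only if it wins the corresponding parent. That parent is uniform in the preceding layer and independent of that layer's evolution. This proves (a).

For (b), following $A$-parents shows that $L_i\cap A_{t_0+i}=\emptyset$. By induction, every early node of $L_i$ lies in $B_{t_0+i}$.

Condition on the evolution of $L_0$ and on the $B$-parents in $L_1,\dots,L_\ell$. Start at a uniform node of $L_\ell$ and follow $A$-parents. This visits independent uniform nodes of $L_\ell,\dots,L_0$. Company $A$ can win the starting node only if it wins the node visited in $L_0$ and none of the other visited nodes is early. $\square$

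### 6.2. The Exact Constant

**Theorem 4.** *Under TB-WPP, for every $\tau\ge1$, the supremum of the market loss over all equal-weight instances is $1/\varphi_\tau$.*

**Proof.** Theorem 1 gives the upper bound. For the lower bound, take a chain with $L_0=\{v_A,v_B\}$, with $N$ nodes in each of $L_1,\dots,L_{\tau-1}$, and with $N^2$ nodes in $L_\tau$. A monopolist activates every node.

A node of $L_t$ can become active only at step $t$. Given the fractions $(a,b)$ won in $L_{t-1}$, the nodes of $L_t$ are independently $A$-active and $B$-active with respective probabilities
$$a-\frac{ab^2}{a+b}\qquad\text{and}\qquad b-\frac{a^2b}{a+b}.$$
These expressions extend continuously to $(0,0)$, and both equal $f(z)/2$ when $a=b=z/2$.

By the law of large numbers and induction, both fractions in $L_t$ converge in probability to $\varphi_t/2$ as $N\to\infty$. The last layer contains all but $O(N)$ nodes, so $T/M\to\varphi_\tau$. $\square$

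### 6.3. The Exponent Two-Thirds

In the next network the companies take turns spoiling each other's market. A small group with a head start removes most of the rival's share, and is then displaced by a still smaller group.

**Theorem 5.** *For equal weights and any monotone rule, the worst market loss on $n\ge2$ nodes with time constraint $\tau\ge1$ is $\Theta(\min\{\tau,n^{1/3}\})$, with absolute implied constants. For all large $n$ and $\tau=n$, there is an instance with $M=n$ and $T=O(M^{2/3})$.*

**Proof.** Theorems 1 and 2 give the upper bound.

*Construction.* Put $\ell_j=12\cdot2^j$ and $N_j=2^{2j+11}$. Begin with one node fed by $v_B$, and a layer $K_0$ of $N_0$ nodes fed by that node.

For $j=1,\dots,J$, the *attacker* of stage $j$ is $A$ if $j$ is odd and $B$ if $j$ is even. Add a set $R_j$ of $N_{j-1}/2^j$ nodes fed by the attacker's seed. Then add a chain whose initial layer is $K_{j-1}\cup R_j$, followed by $\ell_j$ layers of $N_j$ nodes each. Call its last layer $K_j$.

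*One stage.* Suppose that the attacker is $B$; the other case is symmetric. After step $1$, all of $R_j$ is $B$-active and all of $K_{j-1}$ is inactive. Lemma 6(b) applies with $t_0=1$ and
$$Y_0=\varepsilon:=\frac1{2^j+1}\in[2^{-j-1},2^{-j}].$$
Given the earlier layers, $N_jY_{i+1}$ is binomial with parameters $N_j$ and $Y_i$. Thus $(Y_i)$ is a martingale, and $\operatorname{Var}(Y_{\ell_j})\le\ell_j\varepsilon/N_j$. Kolmogorov's maximal inequality for martingales gives
$$\Pr\Big[\min_i Y_i<\frac\varepsilon2\Big]\le\frac{4\ell_j}{\varepsilon N_j}\le\frac{96}{2048}<\frac1{16}.$$
Outside this event, $\prod_{i\ge1}(1-Y_i)\le e^{-\varepsilon\ell_j/2}\le e^{-3}<1/16$.

The $Y_i$ depend only on the $B$-parents of the new layers, so they are independent of $X_0$. Hence the stage divides the expected share of the attacker's rival by at least $8$.

*All stages.* Let $\alpha_j$ and $\beta_j$ be the expected fractions of $K_j$ won by the attacker of stage $j$ and by its rival. Regard $B$ as the attacker of stage $0$, so that $\alpha_0=1$ and $\beta_0=0$. Lemma 6(a) and the preceding estimate give
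$$\alpha_j\le\beta_{j-1}+2^{-j},\qquad\beta_j\le\alpha_{j-1}/8.$$
By induction, $\alpha_j\le2\cdot2^{-j}$ and $\beta_j\le2^{-j}/2$.

Each new layer of stage $j$ therefore has expected active fraction at most $\alpha_{j-1}+\beta_{j-1}+2^{-j}\le6\cdot2^{-j}$. Stage $j$ has $\Theta(8^j)$ nodes, of which $O(4^j)$ are active in expectation. The network so far has $n_J=\Theta(8^J)$ nodes.

*Choice of parameters.* Take the largest $J\ge1$ with $n_J\le n$ and $24\cdot2^J\le\tau$. If there is none, then $\min\{\tau,n^{1/3}\}=O(1)$ and the bound $M/T\ge1$ suffices.

Otherwise, add $n-n_J$ nodes fed by $K_J$. Every path has length at most $3+\sum_{j=1}^J\ell_j\le\tau$, so a monopolist activates all nodes and $M=n$. Under competition,
$$T=O(4^J+n2^{-J})=O(n2^{-J}).$$
Since $2^J=\Omega(\min\{\tau,n^{1/3}\})$, both claims follow. $\square$

### 6.4. An Inefficient Equilibrium

In the last network each company holds the other back. If one moves to a better seed, the other gets through and spoils that seed's market.

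**Theorem 6.** *Under TB-WPP with equal weights, the worst-case price of anarchy is $\Theta(\tau^2/\log\tau)$ as $\tau\to\infty$. The lower bound holds with unit costs and budget $1$ for each company.*

**Proof.** Theorem 3 gives the upper bound. For large $\tau$, put
$$\ell=\lfloor\tau/2\rfloor-1\ge\tau/3,\qquad k=\Big\lfloor\frac{\tau}{12\ln\tau}\Big\rfloor\ge2,\qquad\varepsilon=1/k.$$
Take three nodes $v_A,v_B,z$ with no in-neighbors, and add:

- layers $C_1,\dots,C_\ell$ of $N$ nodes each, forming a chain from $\{v_A,v_B\}$;
- layers $D_1,\dots,D_{\ell+1}$ of $(k-1)N$ nodes each, forming a chain from $\{z\}$;
- layers $F_1,\dots,F_\ell$ of $N$ nodes each, forming a chain from $F_0=C_\ell\cup D_{\ell+1}$;
- an audience of $N^2$ nodes fed by $F_\ell$.

The longest path has length $2\ell+2\le\tau$. We fix $\tau$ and let $N\to\infty$. Only $O(N)$ nodes lie outside the audience.

*Payoffs.* The pair $(\{z\},\emptyset)$ shows that $\mathrm{OPT}\ge(1-\varepsilon)N^2\ge N^2/2$.

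Now consider $(\{v_A\},\{v_B\})$. By the proof of Theorem 4, the active fraction of $C_\ell$ tends to $\varphi_\ell$. The layers $D_i$ stay inactive. Lemma 6(a) and Equation (5) give, for large $N$,
$$T\le(\varepsilon\varphi_\ell+o(1))N^2=O\Big(\frac{\log\tau}{\tau^2}\Big)N^2.$$
On the other hand, $M\ge\varepsilon N^2$. Symmetry, Theorem 1 and $\varphi_\tau\ge1/\tau$ give
$$\mathbb I_A=\mathbb I_B\ge\frac{\varphi_\tau\varepsilon N^2}{2}\ge\frac{6\ln\tau}{\tau^2}\,N^2. \tag{7}$$

*Deviations.* By symmetry, it suffices to consider $A$. Suppose that it moves to a node other than $v_A$ and $z$. The chain of $A$-parents of any other audience node meets the new seed with probability at most $1/N$. The payoff is thus $O(N)$. The empty set gives zero.

Suppose that $A$ moves to $z$. After step $\ell$, no node of $F_0$ is $A$-active. The $B$-active fraction of $C_\ell$ at that time tends to $1/2$ in probability. Apply Lemma 6(b) to $F_0,\dots,F_\ell$ with $t_0=\ell$. Each $Y_i$ tends to $\varepsilon/2$ in probability, so the payoff of $A$ is at most
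$$\big((1-\varepsilon/2)^\ell+o(1)\big)N^2\le\big(\tau^{-2}+o(1)\big)N^2.$$

For large $N$, all these payoffs are smaller than the bound in Equation (7). Hence $(\{v_A\},\{v_B\})$ is an equilibrium, and $\mathrm{OPT}/T=\Omega(\tau^2/\log\tau)$. $\square$

## 7. Conclusions

For the TCLT model with equal weights and weight-proportional ties, we determined how much total adoption competition can destroy. The companies together retain at least a fraction $\varphi_\tau$ of the monopoly market, and at least a constant multiple of its two-thirds power. The fraction and the exponent are both optimal. When both companies solve BCIM, the worst-case price of anarchy is $\Theta(\tau^2/\log\tau)$.

Two questions remain. Our proofs rely on Lemma 1, which is specific to two companies, so the loss with three or more is open. Our worst-case networks are directed, and the loss may be smaller on undirected networks with inverse degree weights.

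## Appendix A

**Proof of Lemma 3.** A *configuration* $\chi$ lists all parents, marks and tie variables. It determines both the ordinary process and the slowed process.

For a simple path $Q=(u_d,\dots,u_0)$ with $u_0=v$, $d\le\tau$ and $w(Q)>0$, define two events:

- $O_Q$: $u_d\in\tilde A_{\tau-d}$, and $u_i\notin\tilde A_{\tau-i}\cup\tilde B_{\tau-i}$ for all $i<d$.
- $E_Q$: $v\in A_\tau$ and $u_d\in\tilde A_{\tau-d}$, and for all $i<d$ we have $\pi_A(u_i)=u_{i+1}$ and $u_i\notin\tilde A_{\tau-i}$.

If $A$ owns a path in $\tilde H$, then $O_Q$ holds for some final segment $Q$ of that path. The paths of $\mathcal P_\tau(v)$ ending in a given $Q$ have total weight at most $w(Q)$, since they describe disjoint continuations of a chain of parents. Thus
$$\mathbb E[h_A(\tilde H)]\le\sum_Q w(Q)\Pr[O_Q].$$

The events $E_Q$ are pairwise disjoint. Indeed, on $E_Q$ we recover $Q$ by following $A$-parents from $v$ up to the first index $i$ with $u_i\in\tilde A_{\tau-i}$. Hence $x_\tau(v)\ge\sum_Q\Pr[E_Q]$, and it suffices to prove

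$$\Pr[E_Q]\ge\frac{\eta}{1+\eta}\,w(Q)\Pr[O_Q]. \tag{A1}$$

*Step 1: modifying the configuration.* Fix $Q$, and put $t_0=\tau-d$ and $U=\{u_0,\dots,u_{d-1}\}$. Let $\chi\in O_Q$. Below, $\tilde A_t$ and $\tilde B_t$ refer to $\chi$. No node of $U$ is a seed.

If $d=0$, set $\chi^*=\chi$. If $d\ge1$, let $z=u_{d-1}$. In the slowed process $A$ does not reach $z$ at step $t_0+1$, so one of two cases holds.

1. $\pi_A(z)\notin\tilde A_{t_0}$. In this case, exchange $\pi_A(z)$ with $\pi'(z)$, and mark $z$.
2. $\pi_A(z)\in\tilde A_{t_0}$, the node $z$ is marked, and $\pi'(z)\notin\tilde A_{t_0}$. In this case, make no preliminary change.

In both cases, then set $\pi_A(u_i)=u_{i+1}$ for all $i<d$, and call the result $\chi^*$. In $\chi^*$, the node $z$ is marked and $\pi'(z)\notin\tilde A_{t_0}$. We claim that $\chi^*\in E_Q$.

*Step 2: the slowed process of $\chi^*$.* For $d=0$ there is nothing to check. For $d\ge1$, we show by induction that the slowed processes of $\chi$ and $\chi^*$ agree through step $t_0+1$.

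Only nodes of $U$ were modified, and in $\chi$ they are inactive throughout this period. They also stay inactive in $\chi^*$, for three reasons:

- $B$ does not reach them, because their $B$-parents are unchanged.
- $A$ does not reach $z$, because $z$ is marked and $\pi'(z)\notin\tilde A_{t_0}$.
- $A$ does not reach the other nodes of $U$, because their $A$-parents lie in $U$.

In the slowed process of $\chi^*$, it follows that $u_d$ is $A$-active after step $\tau-d$, while $u_{d-1}$ is not $A$-active after step $\tau-d+1$. For $i<d-1$, the node $u_i$ can be $A$-active after step $\tau-i$ only if its parent $u_{i+1}$ is $A$-active after step $\tau-i-1$. Descending induction on $i$ excludes this. So $\chi^*$ satisfies every condition of $E_Q$ except possibly $v\in A_\tau$.

*Step 3: the ordinary process of $\chi^*$.* Denote this process by $(A_t^*,B_t^*)$. We prove by induction on $t\le\tau$ that
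$$\tilde A_t\subseteq A^*_t,\qquad B^*_t\subseteq\tilde B_t,\qquad\text{and}\qquad u_{\tau-t}\in A_t^*\ \text{ if }t\ge t_0.$$

The inclusions hold at $t=0$. For $t\ge1$ and a node outside $U$, the parents and the tie variable are the same in both configurations. The inclusions at time $t-1$ then give the hypotheses of Lemma 1, which gives both inclusions at that node.

For a node $u_i\in U$ there are two cases.

- If $t>\tau-i$, then $u_i\in A^*_{\tau-i}$ already, and both inclusions hold at $u_i$.
- If $t\le\tau-i$, then $u_i\notin\tilde A_t\cup\tilde B_t$. Hence $\pi_B(u_i)\notin\tilde B_{t-1}$. As $B^*_{t-1}\subseteq\tilde B_{t-1}$, we get $u_i\notin B^*_t$. Again both inclusions hold.

For the third assertion, at $t=t_0$ we have $u_d\in\tilde A_{t_0}\subseteq A^*_{t_0}$. At $t=\tau-i>t_0$, the $A$-parent $u_{i+1}$ of $u_i$ lies in $A^*_{t-1}$, so $u_i$ is active after step $t$. We have just shown that $u_i\notin B^*_t$, so $u_i\in A^*_t$.

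Taking $t=\tau$ gives $v\in A^*_\tau$. Therefore $\chi^*\in E_Q$.

*Step 4: probabilities.* For $d=0$ we have shown $O_Q\subseteq E_Q$, which implies (A1). For $d\ge1$, split $O_Q$ into $O^1_Q$ and $O^2_Q$ according to the two cases of Step 1.

In a product space, overwriting some coordinates with fixed values produces the conditional distribution given those values. In case 2, the values written have joint probability $w(Q)$. Hence
$$\Pr[E_Q]\ge w(Q)\Pr[O_Q^2].$$
In case 1, the exchange preserves the distribution. The values written afterwards, including the mark, have joint probability $\eta\,w(Q)$. Hence
$$\Pr[E_Q]\ge\eta\,w(Q)\Pr[O_Q^1].$$
Together these give $w(Q)\Pr[O_Q]\le(1+1/\eta)\Pr[E_Q]$, which is (A1). $\square$
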